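# No Subset of the Training Data Is Optimal for Every Classifier: Tight Limits on Using Symmetry under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy dataset is often cleaned once and then handed to many different models. Shubham et al. (2026) proposed to do this cleaning with known symmetries of the labels, without reference to the downstream classifier. We determine how far this approach can go when the downstream learner minimizes empirical error. Let labels be flipped with probability $p$, and put $\theta=1-2p$. Keeping all the data suits small hypothesis classes, while keeping the majority label on each orbit suits large ones. We prove that a classifier-agnostic method that loses factors $A$ and $B$ against these two guarantees must have $AB=\Omega(1/\theta)$, even if it may relabel, reweight and add data. A simple deletion rule attains the whole trade-off, so the price of not knowing the classifier is $\Theta(\theta^{-1/2})$. When orbits never repeat, we find an exact threshold. The odds of a wrong label can be lowered from $p/(1-p)$ to its square. Any selector that goes further, while keeping a constant fraction of the data and not knowing $p$, leaves a constant error on some two-element class.

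## 1 Introduction

Cheap annotation produces wrong labels, and a common remedy is to discard suspicious samples before training. The remedy is most attractive when it is *classifier-agnostic*, since one cleaned subset can then serve every later model.

Shubham et al. (2026) pursue this goal with symmetry. They run *cutstats*, a $k$-nearest neighbor ($k$-NN) filter, on an invariant representation such as the norm or the sorted coordinates. They argue that an accurate $k$-NN lowers the noise rate of the subset. They then insert this rate into a bound of Lang et al. (2022) to conclude that downstream performance approaches the noise-free level.

That bound assumes that the remaining label errors are independent of the learner's features, given the true class. A filter does not preserve this property: when a vote goes wrong, a whole orbit or neighborhood goes wrong with it. We ask what any classifier-agnostic method can guarantee once this effect is counted.

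Our results are the following.

- We give a family of deletion rules with downstream guarantees that hold for every hypothesis class and need no independence assumption on the subset (Proposition 3.2).
- We prove a matching lower bound for all ways of editing the data (Proposition 3.3). In particular, matching the guarantee of orbit-wise majority voting raises the worst-case noise dependence from $\theta^{-2}$, obtained by doing nothing, to $\theta^{-3}$.
- For continuous data, we find the exact noise level down to which a subset can be cleaned safely (Propositions 3.5 and 3.6). At 45% noise the limit is a subset accuracy of 59.9%. The cutstats configuration of Shubham et al. exceeds it, and has 35% downstream error on a problem that the unfiltered data solve.

## 2 Related Work

### 2.1 Filtering and Aggregating Noisy Labels

Neighbor-based filtering goes back to Wilson (1972). The cut statistic is due to Muhlenbach et al. (2004), and Bahri et al. (2020) analyze when $k$-NN identifies corrupted labels. Without filtering, the $\theta^{-2}$ dependence of empirical error minimization is classical (Angluin and Laird, 1988; Massart and Nédélec, 2006).

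Brodley and Friedl (1999) warned that filters can mistake exceptions for noise. The underlying ambiguity between noise and class overlap is studied by Scott et al. (2013). Proposition 3.5 turns this ambiguity into an exact threshold.

Two impossibility results are close to ours. Ayed and Hayou (2023) treat score-based pruning. Inane et al. (2026) show that, under a size budget and with deterministic labels, no selector matches a distribution-aware oracle. Our lower bounds cover all selectors and impose no upper limit on the size of the subset.

Samples in one orbit act as repeated annotations of one item. Sheng et al. (2008), Cheng et al. (2022) and Wei et al. (2023) compare majority voting with keeping the annotations separate. We are not aware of an earlier lower bound over all aggregation rules, or of a rule that is optimal between these two extremes. Our rule borrows pairwise cancellation from Boyer and Moore (1991), and our hard distribution is long-tailed in the spirit of Feldman (2020).

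### 2.2 Statistical Gains from Group Invariance

Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain when the learner itself uses the group. Here the group is used only to prepare the data. Chen et al. (2020) explain data augmentation as conditional averaging over orbits. One step of our upper bound applies the same Rao–Blackwell idea to deletion.

## 3 Methods

### 3.1 Problem Definition

Let $\mathcal F$ be a Borel map from $\mathbb R^d$ to a Euclidean space, invariant under a group $G$. We call its level sets *orbits* and write $\mathcal O_x$ for the one containing $x$. For the norm and for sorting, these are the orbits of $SO(d)$ (with $d\ge2$) and of $S_d$. Coarser representations, such as discrete codes, are also allowed. A labeling $f:\mathbb R^d\to\{\pm1\}$ is *invariant* if it is a Borel function of $\mathcal F$.

The inputs $x_1,\dots,x_n$ are drawn independently from $\mathcal P$. The observed labels are $\hat y_i=\sigma_if(x_i)$, where $f$ is invariant. The signs $\sigma_i$ are independent of each other and of the inputs, with $\mathbb P(\sigma_i=-1)=p\in(0,\frac12)$. We put $\theta=1-2p$.

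A *selector* is a randomized map from the noisy sample to a subset $\mathcal S\subseteq[n]$. An *editor* may output any finite list of labeled points with nonnegative weights. Editors thus include selection, relabeling, class balancing, soft labels and augmentation. Both may depend on $\mathcal F,\mathcal P,\theta,n$. Neither is told $f$ or the downstream class.

The downstream learner has a countable class $\Gamma\ni f$ and minimizes the weighted number of mistakes on the output. As usual, a guarantee must cover every minimizer. With $\operatorname{err}(h)=\mathcal P(h\ne f)$, define

$$\operatorname{Risk}=\mathbb E\,\sup\{\operatorname{err}(h):h\text{ is a minimizer in }\Gamma\}.$$

Let $\Pi$ be the largest number of labelings that $\Gamma$ induces on $2n$ points, and let $H=1+\log\Pi$. Then $H\le1+\log|\Gamma|$, and $H=O(1+\mathrm{VC}(\Gamma)\log(2n))$. Our two benchmarks are

$$\varepsilon_{\rm all}=\frac{H}{n\theta^2},\qquad \varepsilon_{\rm sym}=\frac Hn+R,\qquad\text{where }R=\mathbb E_{x\sim\mathcal P}\,e^{-n\theta^2\mathcal P(\mathcal O_x)/10}.$$

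The first is the classical rate for the unfiltered sample. The second is the noise-free rate plus $R$, which measures the mass of the orbits that are sampled too rarely for a reliable vote.

### 3.2 Methodology

We first construct selectors that interpolate between the two benchmarks, and then show that no editor does better. If every orbit has probability zero, then $R=1$ and the second benchmark is uninformative. Section 3.6 treats that case, in which a filter has to borrow labels from other orbits. All proofs are in Appendix A.

### 3.3 Selection by Cancellation

Fix $\lambda\in\{1,2,\dots\}\cup\{\infty\}$.

> **Cancel($\lambda$).** In each orbit, let $n_+$ and $n_-$ count the samples with each observed label. If $n_+=n_-$, keep nothing. Otherwise keep
> $$\min\{\max(n_+,n_-),\ \lambda|n_+-n_-|\}$$
> of the samples with the majority label, chosen uniformly at random and independently across orbits.

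Cancel(1) deletes opposite labels in pairs. Cancel($\infty$) is the majority filter. All these rules assign the same label to an orbit and differ only in how many samples they keep from it.

### 3.4 Performance of the Selected Subset

We use the relative deviation bound of Vapnik and Chervonenkis. Write $\operatorname{err}_n(h)=\frac1n|\{i:h(x_i)\ne f(x_i)\}|$.

**Lemma 3.1** (Anthony and Shawe-Taylor, 1993). *For every $u>0$,*

$$\mathbb P\Big(\exists h\in\Gamma:\ \operatorname{err}(h)-\operatorname{err}_n(h)>\sqrt{u\operatorname{err}(h)}\Big)\le4\Pi e^{-nu/4}.$$

**Proposition 3.2** (Performance of cancellation). *For all $\mathcal P,\theta,n$, every invariant $f$ and every $\Gamma\ni f$, Cancel($\lambda$) satisfies*

$$\operatorname{Risk}\le\min\Big\{14\lambda\,\varepsilon_{\rm all},\ \frac{18}{\min(\lambda\theta,1)}\,\varepsilon_{\rm sym}\Big\}.$$

Up to constants, this gives the following factors.

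| Choice of $\lambda$ | Factor on $\varepsilon_{\rm all}$ | Factor on $\varepsilon_{\rm sym}$ |
|---|---|---|
| $1$ | $1$ | $\theta^{-1}$ |
| $\lceil\theta^{-1/2}\rceil$ | $\theta^{-1/2}$ | $\theta^{-1/2}$ |
| $\lceil\theta^{-1}\rceil$ | $\theta^{-1}$ | $1$ |

A selector that is told which benchmark is smaller can therefore attain $18\min(\varepsilon_{\rm all},\varepsilon_{\rm sym})$. We next show that it cannot do without this one bit.

### 3.5 Lower Bound for Classifier-Agnostic Methods

**Proposition 3.3** (No editor suits every class). *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Suppose that there are infinitely many orbits, and let $\theta\le\frac12$, $1\le\kappa\le1/\theta$ and $n\ge(2\kappa)^C\theta^{-3}$. Then there is a distribution $\mathcal P$ such that, for every editor, some finite class $\Gamma$ of invariant labelings and some $f\in\Gamma$ satisfy*

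$$\operatorname{Risk}\ge\frac{c}{\kappa\theta}\,\varepsilon_{\rm all}\qquad\text{or}\qquad\operatorname{Risk}\ge c\kappa\,\varepsilon_{\rm sym}.$$

The distribution has a head of well-sampled orbits and a tail of orbits seen at most once. The editor must decide how much weight the head receives relative to the tail. If the head is heavy, one wrongly decided head orbit outweighs many tail samples, because each of those carries a signal of only $\theta$. If the head is light, a large class can gain enough by fitting the noise in the tail to pay for mistakes on half of the head.

Call an editor *$(A,B)$-competitive* at $\theta$ if $\operatorname{Risk}\le\min(A\varepsilon_{\rm all},B\varepsilon_{\rm sym})$ for all $n,\mathcal P,f,\Gamma$.

**Corollary 3.4** (The trade-off). *Suppose that there are infinitely many orbits, and let $A,B\ge18$. If $AB\ge504/\theta$, some Cancel($\lambda$) is $(A,B)$-competitive. If $AB<c^2/(2\theta)$, no editor is. Hence the best achievable factor on $\min(\varepsilon_{\rm all},\varepsilon_{\rm sym})$ is $\Theta(\theta^{-1/2})$.*

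The two bounds match up to absolute constants. In particular, relabeling and augmentation give no advantage over deletion in this trade-off.

### 3.6 Continuous Data and k-NN

The *noise odds* of a subset are its number of wrong labels divided by its number of correct labels. Write $\rho(p)=p/(1-p)$, the limiting odds of the full sample. The next result shows that cleaning too well on even one problem forces failure on another.

**Proposition 3.5** (Squared odds cannot be beaten). *Let every orbit have $\mathcal P$-measure zero. Fix an invariant labeling $g$, a noise rate $q\in(0,\frac12)$, $\tau>0$ and $0\le\omega<\rho(q)^2$. Suppose that, on data from $(\mathcal P,g,q)$, a selector keeps at least $\tau n$ samples with noise odds at most $\omega$, with probability tending to one.*

*(a) Suppose that the selector is not told the noise rate. For every $p<q$ with $\rho(p)\rho(q)>\omega$, there are invariant labelings $f_n$ such that, on data from $(\mathcal P,f_n,p)$ and with $\Gamma=\{f_n,g\}$,*

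$$\liminf_{n\to\infty}\operatorname{Risk}\ge\frac{q-p}{1-2p}.$$

*(b) Even if it is told the noise rate, there are invariant $f_n$ such that $\liminf\sqrt n\operatorname{Risk}\ge1$ on data from $(\mathcal P,f_n,q)$ with $\Gamma=\{f_n,g\}$.*

In both cases the unfiltered sample has risk $O(1/n)$.

The labelings $f_n$ are exactly invariant but vary on a fine scale. If the symmetry is only approximate, a fixed and simple labeling suffices. Suppose that $\mathcal P$ is spherically symmetric and the selector sees the inputs only through their norms. Then (a) holds with $f_n$ replaced by $g$ flipped on any cone of directions of mass $(q-p)/(1-2p)$.

The threshold is attained by the following rule, which needs neither $p$ nor $\mathcal P$.

> **Thin($\gamma$)**, for $\gamma\in(0,1]$. Take three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor$. On the first, train a $k$-NN classifier $\hat g$ on $\mathcal F(x)$, with $k=\lceil\sqrt{n'}\rceil$ and random tie-breaking. On the second, compute the frequency $\hat q$ with which labels disagree with $\hat g$. From the third, keep every sample that agrees with $\hat g$, and keep each other sample independently with probability $r=\gamma+(1-\gamma)\rho(\min(\hat q,\frac12))$.

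**Proposition 3.6** (Squared odds are attained). *For $n\ge3$, Thin($\gamma$) has $\operatorname{Risk}=O(\gamma^{-2}\varepsilon_{\rm all})$, with an absolute constant, whether or not $f$ is invariant. For every fixed $(\mathcal P,f,p)$ with $f$ invariant, it keeps at least $n/7$ samples with probability tending to one, and its noise odds converge in probability to*

$$\gamma\rho(p)+(1-\gamma)\rho(p)^2.$$

*With $\gamma=n^{-1/8}$, the odds converge to $\rho(p)^2$ and the risk is $O(H\theta^{-2}n^{-3/4})$.*

Odds of $\rho(p)^2$ correspond to a noise rate $\alpha$ with $1-2\alpha=2\theta/(1+\theta^2)$. For equal class-wise noise rates, the bound used by Shubham et al. has the prefactor $1/(1-2\alpha)$. On continuous data with unknown noise, a safe selector can therefore at most halve this prefactor, however good its representation is.

## 4 A Worked Example

We apply Proposition 3.5 to the configuration used in the synthetic experiments of Shubham et al.: $k=20$, retained fraction $\tau=0.4$, class priors $\frac12$ and noise rate $q=0.45$. The figures below are calculated, not simulated.

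Let $\mathcal P$ be spherically symmetric with $\|x\|$ uniform on $[0,1]$. Take $\mathcal F(x)=\|x\|$ and $g(x)=\operatorname{sign}(\|x\|-\frac12)$. Cutstats keeps the $\tau n$ samples with the largest values of

$$\frac{\sum_jw_{ij}\hat y_i\hat y_j}{(\sum_jw_{ij}^2)^{1/2}},\qquad w_{ij}=\frac1{1+|\mathcal F(x_i)-\mathcal F(x_j)|},$$

where $j$ ranges over the 20 nearest neighbors of $i$.

The weights tend to one uniformly. So, with probability tending to one, the samples with at least 11 agreeing neighbors rank first. All but boundedly many samples have only neighbors of their own true class, and each label affects at most 41 scores. The fractions of samples that have at least 11 agreeing neighbors and are correctly or wrongly labeled therefore converge, respectively, to

$$0.55\,\mathbb P(\operatorname{Bin}(20,0.55)\ge11)\approx0.325,\qquad0.45\,\mathbb P(\operatorname{Bin}(20,0.45)\ge11)\approx0.112.$$

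Their sum exceeds $0.4$, so all retained samples are of this kind. The noise odds are thus at most $0.113/0.287<0.4$, well below $\rho(0.45)^2\approx0.669$. The threshold corresponds to a subset accuracy of 59.9%; Shubham et al. report 74.3% on their orthogonal benchmark.

Now take $p=\frac13$, for which $\rho(p)\rho(q)=9/22>0.4$. Proposition 3.5(a) gives rotation-invariant problems with two hypotheses on which this configuration has limiting downstream error at least $0.35$. Without filtering, the error on the same problems tends to zero.

## 5 Conclusion

Symmetry can remove label noise, but it cannot produce one subset that is optimal for every downstream classifier. When orbits repeat, the unavoidable loss is $\Theta(\theta^{-1/2})$, and cancellation attains it. When they do not, safe cleaning stops at the square of the noise odds.

The results concern binary labels, independent flips and empirical error minimization over a class containing the true labeling. The hard classes are constructed for the purpose, and the constants in Proposition 3.3 are not optimized. Whether the same trade-off holds when the downstream class must be linear in some feature map remains open.

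## Appendix A Theoretical Analysis

### A.1 Notations and Lemmas

Put $\beta=\operatorname{artanh}\theta$, so that $e^{2\beta}=(1-p)/p$. For an orbit $o$, let $n_o$ be the number of samples in it and let $T_o=\sum_{i:x_i\in o}\sigma_i$. Since $f$ is constant on $o$, we have $|T_o|=|n_+-n_-|$. For $D\subseteq[n]$, put

$$Z(D)=\sum_{i\in D\cap\mathcal S}\sigma_i.$$

**Lemma A.1.** *Condition on a $\sigma$-field that determines the inputs and a random variable $W\ge0$. Suppose that, for a constant $t>0$ and all $D\subseteq[n]$, the conditional probability of $Z(D)\le0$ is at most $e^{W-t|D|}$. Then*

$$\operatorname{Risk}\le\frac{2(H+\mathbb EW)}{tn}+\frac{10H}n.$$

*Proof.* We use the following fact twice. If $K\ge1$ and $\mathbb P(Y>u)\le Ke^{-tu}$ for all $u>0$, then $\mathbb EY\le(1+\log K)/t$.

Let $D(h)=\{i:h(x_i)\ne f(x_i)\}$. The number of mistakes of $h$ on $\mathcal S$, minus that of $f$, equals $Z(D(h))$. So every minimizer has $Z(D(h))\le0$. There are at most $\Pi$ sets $D(h)$. By a union bound and the fact above, the largest $|D(h)|$ among minimizers has conditional mean at most $(H+W)/t$.

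Next, $\sqrt{u\operatorname{err}(h)}\le(u+\operatorname{err}(h))/2$. Lemma 3.1 therefore gives

$$\mathbb P\big(\sup_h[\operatorname{err}(h)-2\operatorname{err}_n(h)]>u\big)\le4\Pi e^{-nu/4}.$$

This supremum has mean at most $4(H+\log4)/n\le10H/n$. Since $\operatorname{err}_n(h)=|D(h)|/n$, the claim follows. ∎

Cancel($\lambda$) keeps $K_o=\min\{(n_o+|T_o|)/2,\ \lambda|T_o|\}$ samples of $o$, with $K_o=0$ at a tie. Note that $|T_o|\le K_o\le\lambda|T_o|$. The signs within an orbit are exchangeable, which gives the following property.

> **(U)** Given the inputs and all the $T_o$, the kept sets are independent, uniformly random $K_o$-subsets of the samples in each orbit. Every kept sample of $o$ has $\sigma_i=\operatorname{sign}T_o$.

**Lemma A.2.** *Let $\lambda<\infty$. Under Cancel($\lambda$), conditionally on the inputs, every $D\subseteq[n]$ satisfies $\mathbb P(Z(D)\le0)\le e^{-\theta^2|D|/(2\lambda)}$.*

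*Proof.* Let $u=\beta/\lambda$. By Markov's inequality it suffices to prove the same bound for $\mathbb Ee^{-uZ(D)}$. Different orbits contribute independently, so assume that $D$ lies in one orbit, and drop the subscript $o$. Write $Z_\lambda$ for $Z(D)$ under Cancel($\lambda$).

*Step 1: comparison with Cancel(1).* Condition on $|T|=j\ge1$. The odds of $T=j$ against $T=-j$ are $e^{2\beta j}$. By (U), the kept set is independent of this sign. If it meets $D$ in $Y$ points, then

$$\mathbb E\big[e^{-uZ_\lambda}\,\big|\,|T|=j,\ Y\big]=\frac{\cosh(\beta j-uY)}{\cosh(\beta j)}.$$

We have $0\le uY\le u\lambda j=\beta j$, and on this range the right side decreases in $Y$. A uniform $K$-subset can be coupled to contain a uniform $j$-subset. Also, $Z_\lambda=Z_1=0$ when $T=0$. Hence $\mathbb Ee^{-uZ_\lambda}\le\mathbb Ee^{-uZ_1}$.

*Step 2: comparison with the full sample.* Under Cancel(1), condition on $T$ and on the kept set. The deleted signs are exchangeable and sum to zero, so each has conditional mean zero. Thus $Z_1$ is the conditional expectation of $\sum_{i\in D}\sigma_i$. Jensen's inequality gives

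$$\mathbb Ee^{-uZ_1}\le(\mathbb Ee^{-u\sigma_1})^{|D|}=\Big(\frac{\cosh(\beta-u)}{\cosh\beta}\Big)^{|D|}.$$

By convexity, $\log\cosh(\beta-u)\le(1-1/\lambda)\log\cosh\beta$. Finally, $\cosh\beta=(1-\theta^2)^{-1/2}\ge e^{\theta^2/2}$. ∎

### A.2 Proof of Proposition 3.2

For finite $\lambda$, Lemmas A.1 and A.2 give

$$\operatorname{Risk}\le\frac{4\lambda H}{n\theta^2}+\frac{10H}n\le14\lambda\,\varepsilon_{\rm all}.$$

For the second bound, put $\ell=\min(\lambda\theta,1)$ and condition on the inputs and all the $T_o$. Call a sampled orbit *good* if $T_o\ge\theta n_o/2$. In a good orbit all kept labels are correct and $K_o\ge\ell n_o/2$. Let $Q$ be the number of samples outside good orbits.

Let $Y$ count the kept samples of $D$ that lie in good orbits. Then $Z(D)\ge Y-Q$, and (U) gives $\mathbb EY\ge\ell(|D|-Q)/2$. Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). Applying this in each orbit yields

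$$\mathbb Ee^{-Y}\le e^{-(1-1/e)\mathbb EY}\le e^{-\mathbb EY/2}.$$

Consequently,

$$\mathbb P(Z(D)\le0)\le e^Q\,\mathbb Ee^{-Y}\le e^{5Q/4-\ell|D|/4}.$$

Lemma A.1 now gives $\operatorname{Risk}\le(18H+10\,\mathbb EQ)/(\ell n)$.

It remains to show that $\mathbb EQ\le nR$. By Hoeffding's inequality, an orbit with $n_o$ samples fails to be good with probability at most $e^{-\theta^2n_o/8}$. Given $x_1$, its orbit contains $1+\operatorname{Bin}(n-1,\pi)$ samples, where $\pi=\mathcal P(\mathcal O_{x_1})$. This count stochastically dominates $\operatorname{Bin}(n,\pi)$. So the orbit of $x_1$ fails to be good with probability at most

$$\exp\big(-n\pi(1-e^{-\theta^2/8})\big)\le e^{-n\pi\theta^2/10}.$$

Averaging over $x_1$ and summing over the samples completes the proof. ∎

### A.3 Proof of Proposition 3.3

**The distribution.** Set

$$L=\log(2\kappa),\quad s=\frac{10L}{\theta^2},\quad N_0=16\lceil e^{110L}\rceil,\quad N=N_0\lceil1/\theta\rceil,\quad m=\Big\lceil\frac{Ns}\kappa\Big\rceil,\quad\eta=\frac1{\lceil16\theta N\rceil}.$$

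Since $s\ge\kappa$ and $N\ge\kappa$, we have $\max(N,s)\le m\le2Ns/\kappa$. Choose an integer $M\ge100m^2$ with $\eta M$ an integer. The distribution $\mathcal P$ has:

- $N$ *head* orbits of mass $s/n$ each, grouped into blocks of $N_0$;
- $M$ *tail* orbits of mass $m/(nM)$ each;
- one further orbit carrying the remaining mass.

For a large enough absolute $C$, the assumption on $n$ gives $n\ge Ns+m$, so $\mathcal P$ is well defined.

The head contributes $(Ns/n)e^{-L}\le m/n$ to $R$, and the tail contributes at most $m/n$. The last orbit contributes at most $\sup_{z\ge0}ze^{-n\theta^2z/10}=10/(en\theta^2)\le s/n$. Hence

$$R\le3m/n.\tag{1}$$

**A random labeling.** Give each head and tail orbit an independent uniform label $f_o$, and set $f=1$ elsewhere. We will also choose $\Gamma$ at random, using $f$ and independent randomness. A lower bound on the average risk then holds for some fixed pair $(f,\Gamma)$.

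Let $w_o$ be the sum of weight times label over the editor's output points in $o$. For a set $D$ of orbits, let $f^D$ be $f$ flipped on $D$. Then

$$\operatorname{loss}(f^D)-\operatorname{loss}(f)=\sum_{o\in D}w_of_o.\tag{2}$$

If (2) is nonpositive for some $f^D\in\Gamma\setminus\{f\}$, then $\Gamma$ has a minimizer other than $f$.

Call the sample *regular* if:

1. no tail orbit is sampled twice;
2. at most $4m$ samples lie in the tail;
3. at most $N/4$ head orbits have $|T_o|>5\theta s$.

The first condition fails with probability at most $m^2/(2M)\le1/200$, and the second with probability at most $1/4$. For a head orbit, $T_o$ has mean $\theta s$ and variance at most $s$. Chebyshev's inequality gives $\mathbb P(|T_o|>5\theta s)\le1/(160L)<1/100$, so the third condition fails with probability at most $1/25$. Thus the sample is regular with probability at least $1/2$.

**The posterior.** Condition on a regular noisy sample and on the editor's randomness. This fixes all $w_o$ and $|T_o|$. The labels $f_o$ remain independent, with

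$$\mathbb P(f_o=y)\propto\exp\Big(\beta y\sum_{i:x_i\in o}\hat y_i\Big).$$

We use three consequences.

- **(P1)** On an unsampled tail orbit, $f_o$ is a fair sign.
- **(P2)** On a sampled tail orbit, $f_o$ can be generated by copying the observed label with probability $\theta$ and drawing a fair sign otherwise. Each value has probability at least $p\ge1/4$.
- **(P3)** On a head orbit with $|T_o|\le5\theta s$, each value has probability at least $\frac12e^{-2\beta|T_o|}\ge\frac12e^{-110L}$. Here we used $\beta\le1.1\theta$ for $\theta\le\frac12$.

Let $a$ be the sum of $|w_o|$ over the sampled tail orbits. Choose $\mu\ge0$ and split the head into a *heavy half* with $|w_o|\ge\mu$ and a *light half* with $|w_o|\le\mu$. One of the events

$$E_1=\{\text{regular},\ a<8N\mu\},\qquad E_2=\{\text{regular},\ a\ge8N\mu\}$$

has unconditional probability at least $1/4$.

**Case 1: $\mathbb P(E_1)\ge1/4$.** Choose a uniformly random block $J$ of head orbits and a uniformly random set $U$ of $\eta M$ tail orbits. Let

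$$\Gamma=\{f\}\cup\{f^{U\cup\{o\}}:o\in J\}.$$

Then $H\le1+\log(N_0+1)=O(L)$. We work in the posterior, on $E_1$.

The orbits of $U$ that copy their label in (P2) have expected total $|w_o|$ equal to $\theta\eta a$. By Markov's inequality, this total is at most $2\theta\eta a$ with probability at least $1/2$. Given $U$ and the copying decisions, the other orbits of $U$ contribute a symmetric sum to (2). Hence, with probability at least $1/4$,

$$\sum_{o\in U}w_of_o\le2\theta\eta a\le16\theta\eta N\mu\le\mu.\tag{3}$$

At least $N/4$ head orbits are heavy and satisfy $|T_o|\le5\theta s$. Their proportion in $J$ lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. In that event $J$ contains at least $2e^{110L}$ such orbits. By (P3), with probability at least $1-1/e>1/2$, one of them satisfies

$$w_of_o=-|w_o|\le-\mu.\tag{4}$$

The tail event (3) and the head event (4) are independent. Both occur with probability at least $1/64$, and then (2) is nonpositive for $D=U\cup\{o\}$. Every member of $\Gamma\setminus\{f\}$ has error at least

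$$\frac{\eta m}n\ge\frac1{17\theta N}\cdot\frac{Ns}{\kappa n}=\frac{10L}{17\kappa\theta^3n}.$$

The average risk is at least $1/256$ of this quantity. Since $H=O(L)$, some pair $(f,\Gamma)$ has $\operatorname{Risk}\ge c\,\varepsilon_{\rm all}/(\kappa\theta)$.

**Case 2: $\mathbb P(E_2)\ge1/4$.** Assign each tail orbit independently and uniformly to one of $8m$ cells. Let

$$\Gamma=\{f\}\cup\{f^{J\cup U}:J\text{ is a set of }N/2\text{ head orbits and }U\text{ is a union of cells}\}.$$

Then $H\le1+(N+8m)\log2\le8m$, so (1) gives $\varepsilon_{\rm sym}\le11m/n$. We work in the posterior, on $E_2$.

Call a sampled tail orbit *usable* if no other sampled orbit shares its cell and $w_of_o=-|w_o|$. By regularity and (P2), each is usable with probability at least $\frac12\cdot\frac14$. The total $|w_o|$ of the usable orbits lies in $[0,a]$ and has mean at least $a/8$. It is therefore at least $a/16$ with probability at least $1/16$.

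Let $U$ be the union of the cells of the usable orbits. This set does not depend on the labels of the unsampled orbits. By (P1), their contribution to (2) is nonpositive with conditional probability at least $1/2$. Take $J$ to be the light half. With probability at least $1/32$,

$$\sum_{o\in J\cup U}w_of_o\le\frac{N\mu}2-\frac a{16}\le0.$$

Every member of $\Gamma\setminus\{f\}$ has error at least $Ns/(2n)\ge\kappa m/(4n)$. The average risk is thus at least $\kappa m/(512n)$, and some pair $(f,\Gamma)$ has $\operatorname{Risk}\ge c\kappa\,\varepsilon_{\rm sym}$. ∎

### A.4 Proof of Corollary 3.4

If $AB\ge504/\theta$, apply Proposition 3.2 with $\lambda=\lfloor A/14\rfloor\ge A/28$.

Conversely, let an editor be $(A,B)$-competitive, and put $\kappa=2B/c$. If $\theta>\frac12$ or $\kappa>1/\theta$, then $AB\ge c^2/(2\theta)$ is immediate. Otherwise apply Proposition 3.3. Its second alternative would give $\operatorname{Risk}\ge2B\varepsilon_{\rm sym}$, which is excluded. So $A\ge c/(\kappa\theta)=c^2/(2B\theta)$.

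The last assertion is the case $A=B$. ∎

### A.5 Proof of Proposition 3.5

For (a), put $b=(q-p)/(1-2p)$. For (b), put $p=q$ and $b=n^{-1/2}$. In both cases let $q'=p+b(1-2p)$.

The law of $\mathcal F(x)$ has no atoms, so the input space can be divided into $n^3$ invariant cells of equal mass. Let $E$ contain each cell independently with probability $b$, and let $f$ be $g$ flipped on $E$. Then $\mathcal P(E)/b\to1$ in probability. Generate the data from $(\mathcal P,f,p)$.

With probability at least $1-1/n$, the inputs fall in distinct cells. Given such inputs, their memberships in $E$ are independent, and each observed label disagrees with $g$ independently with probability $q'$. On this event the data therefore have exactly the law they would have under $(\mathcal P,g,q')$.

Let $U$ and $W$ count the kept samples that agree and disagree with $g$. We claim that, with probability tending to one,

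$$U+W\ge\tau n\qquad\text{and}\qquad W\le\omega U.\tag{5}$$

In (a) this is the hypothesis, because $q'=q$. In (b), the likelihood ratio of $(\mathcal P,g,q')$ to $(\mathcal P,g,q)$ has second moment

$$\Big(1+\frac{(q'-q)^2}{q(1-q)}\Big)^n=O(1).$$

By the Cauchy–Schwarz inequality, events of vanishing probability under $q$ also have vanishing probability under $q'$. This proves (5).

Now condition on data with distinct cells and on the selector's randomness. By Bayes' rule, the samples belong to $E$ independently. An agreeing sample does so with probability $bp/(1-q')$, and a disagreeing sample with probability $b(1-p)/q'$. Thus

$$\operatorname{loss}(g)-\operatorname{loss}(f)=B_1-B_2,$$

where

$$B_1\sim\operatorname{Bin}\Big(W,\frac{b(1-p)}{q'}\Big),\qquad B_2\sim\operatorname{Bin}\Big(U,\frac{bp}{1-q'}\Big).$$

Under (5) we have $\mathbb EB_2=\Omega(bn)\to\infty$. Since $q'\ge q$, we also have

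$$\frac{\mathbb EB_1}{\mathbb EB_2}\le\frac{\omega}{\rho(p)\rho(q)}<1.$$

By Chebyshev's inequality, $B_1<B_2$ with probability tending to one. The learner then returns $g$, whose error is $\mathcal P(E)$. The risk averaged over $E$ is at least $(1-o(1))b$. Fixing a suitable $E$ for each $n$ proves both parts.

For the cone variant stated after the proposition, let $E$ be the cone. Directions are independent of norms, so the memberships in $E$ are independent Bernoulli($b$) variables given the norms. The same argument applies, conditioning on the norms and observed labels. ∎

### A.6 Proof of Proposition 3.6

Write $\rho=\rho(p)$. Given $\hat g$, a fresh label disagrees with it with probability $p+\theta\operatorname{err}(\hat g)\ge p$. By Hoeffding's inequality, $\hat q\ge p-\gamma\theta/8$ except with probability at most

$$e^{-n'\gamma^2\theta^2/32}\le\frac{32}{n'\gamma^2\theta^2}.$$

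Condition on the first two parts, outside this exceptional event. The function $\rho(\cdot)$ is increasing and 4-Lipschitz on $[0,\frac12]$, and $1-\rho\ge\theta$. Hence

$$r\ge\rho+\gamma(1-\rho)-\gamma\theta/2\ge\rho+\gamma\theta/2.$$

Given the inputs of the third part, the variables $\sigma_i\mathbf 1\{i\in\mathcal S\}$ are independent and lie in $[-1,1]$. Their mean is $(1-p)-rp\ge\theta$ where $\hat g=f$, and $r(1-p)-p\ge\gamma\theta/4$ elsewhere. Hoeffding's inequality gives

$$\mathbb P(Z(D)\le0)\le e^{-\gamma^2\theta^2|D|/32}$$

for every subset $D$ of the third part. Apply Lemma A.1 to this part and add the exceptional probability. Since $n'\ge n/5$, we obtain $\operatorname{Risk}=O(\gamma^{-2}\varepsilon_{\rm all})$. Invariance of $f$ was not used.

Finally, fix $(\mathcal P,f,p)$ with $f$ invariant. By Stone (1977), the expected error of Euclidean $k$-NN with random tie-breaking converges to the Bayes error when $k\to\infty$ and $k/n'\to0$. For predicting $\hat y$ from $\mathcal F(x)$, the Bayes error is $p$. Hence $\operatorname{err}(\hat g)\to0$ and $\hat q\to p$ in probability.

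Up to $o(n)$ terms in probability, the subset then contains $(1-p)n'$ correct labels and $p(\gamma+(1-\gamma)\rho)n'$ wrong ones. This gives the stated size and noise odds, both for fixed $\gamma$ and for $\gamma=n^{-1/8}$. ∎
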